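\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
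\newcommand{\hp}{\hat{\mathbf p}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{Estimating the error of a multinomial histogram:\\
a lattice obstruction and its removal by dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;\bp)$ be the counts in $n$ bins, with $\bp$ unknown. We ask how precisely the
error of an estimate of $\bp$ can be determined from the sample that produced it. For each
$\delta\in(0,1]$ we construct a randomized probability vector, at mean $\ell_1$ distance at most
$\delta$ from the empirical distribution, whose realized $\ell_1$ error can be estimated to accuracy
$e^{C/\delta^2}N^{-1/2}$, for every $\bp$ and every $n$. The exponent $\delta^{-2}$ is optimal: for
$n=N$ large and $C(\log N)^{-1/2}\le\delta\le\delta_0$, no probability vector that close admits
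worst-case accuracy better than $e^{c/\delta^2}N^{-1/2}$. Equal counts have to be treated unequally.
If $N/n\ge1$ is bounded, and an estimate with maximal $\ell_1$ risk at most $1/2$ gives equal mass to
equal counts, then its error cannot be estimated uniformly to better than order $1/\log N$. Finally,
let $N\ge n\to\infty$ and let all cell probabilities lie within a factor $2$ of $1/n$. For both the
$\ell_1$ error and the centered discrete total variation of the raw histogram, the sampling law has a
uniformly consistent estimate if and only if $N/n^{3/2}\to\infty$, and the bootstrap is then such an
estimate. After a suitable noise of fixed variance is added to each count, $N/n\to\infty$ suffices.
\end{abstract}

\medskip\noindent{\sloppy\textbf{Keywords:} multinomial distribution; total variation distance;
discrete total variation; loss estimation; bootstrap; lattice distribution; dithering; minimax lower
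bound.\par}

\section{Introduction}

Bani\'c and Elezovi\'c~\cite{BE3} computed the expectation of the centered discrete total variation
\[
	d_{\bp}=\|X-N\bp\|_V,\qquad \|y\|_V=\sum_{j=1}^{n-1}|y_{j+1}-y_j|,
\]
of a histogram $X\sim\Mult(N;\bp)$. This is the statistic of their comb test~\cite{BEct,BEnu}; its
variance and limit law are studied in~\cite{BE4,BElaw}. In their expansion, valid for fixed $n$, the
$j$-th edge contributes a smooth function of $\bp$ and an oscillating term proportional to
$B_2(\{N(p_{j+1}-p_j)\})$, where $B_2$ is the second Bernoulli polynomial and $\{\cdot\}$ the
fractional part. The reference law is fully specified in~\cite{BE3}, and estimated laws are
explicitly left aside.

When $\bp$ is unknown, $d_{\bp}$ is the error of the histogram in the seminorm $\|\cdot\|_V$, just as
$\|X-N\bp\|_1$ is its error in $\ell_1$. An error bar requires an estimate of this quantity from $X$
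itself. The oscillating term now becomes a difficulty. A count determines its mean $Np_j$ only to
within about $\sqrt{Np_j}$, so the sample says almost nothing about fractional parts. We show that
this limits every method of error estimation. We also show that the limit is a property of the
particular estimate $\hp=X/N$, and that a small random perturbation of $\hp$ removes it.

Our main result concerns the $\ell_1$ error. Among randomized probability vectors $\bq$ with
$\sup_{\bp}\E\|\bq-\hp\|_1\le\delta$, and among all statistics $T$, put
\[
	\mathcal R(N,\delta)=\sup_n\ \inf_{\bq,\,T}\ \sup_{\bp}\ \E\bigl|T-\|\bq-\bp\|_1\bigr| .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give absolute constants such that, for large $N$,
\begin{equation}\label{eq:main}
	\frac{e^{c/\delta^2}}{\sqrt N}\le\mathcal R(N,\delta)\le\frac{e^{C/\delta^2}}{\sqrt N}
	\qquad\text{if}\quad\frac{C}{\sqrt{\log N}}\le\delta\le\delta_0,
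\end{equation}
whereas $\mathcal R(N,0)\ge c/\sqrt{\log N}$. Thus any fixed amount of perturbation turns a logarithmic
accuracy into the parametric one, however many bins there are. The perturbation multiplies the risk of
$\hp$ by at most $1+\delta$, up to an additive $\delta/\sqrt N$, at every $\bp$. A variant also
competes with an oracle that knows the best mass to give to each positive count
(Corollary~\ref{cor:oracle}).

The construction gives different masses to bins with the same count, and this is necessary. Call an
estimate \emph{natural}, as in~\cite{OS}, if equal counts always receive equal masses. The empirical,
add-constant and Good--Turing estimates are natural, as is the instance-optimal estimate of~\cite{VV}.
Theorem~\ref{thm:natural} shows that, for bounded $N/n\ge1$, the error of a natural estimate with
maximal risk at most $1/2$ cannot be estimated uniformly to better than order $1/\log N$.

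The last results treat $\|\cdot\|_V$ and $\|\cdot\|_1$ together. Let $N\ge n\to\infty$ and
$1/(2n)\le p_i\le2/n$. The law of $\|X-N\bp\|$ can be estimated with uniform consistency if and only if
\[
	N/n^{3/2}\longrightarrow\infty
\]
(Theorem~\ref{thm:law}). The threshold is the point at which the sum of the $B_2$ terms, of order
$n\sqrt{n/N}$, matches the standard deviation, of order $\sqrt N$. Above it the ordinary bootstrap
works. Below it no procedure does, including iterated and smoothed bootstraps. For a histogram with
suitable noise of fixed variance added to each count, the condition $N/n\to\infty$ is enough.

\paragraph{Earlier work} Cohen, Kontorovich and Wolfer~\cite[Theorems~2.1--2.2]{CKW} showed that
$N^{-1}\sum_i\sqrt{X_i}$ determines $\|\hp-\bp\|_1$ up to a constant \emph{factor} and an additive
$O(N^{-1/2})$. In Theorem~\ref{thm:upper} only the additive term remains. Valiant and Valiant~\cite{VV}
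note that the error of their estimate can be estimated through a reconstruction of the unlabeled
probability vector, for which they prove a guarantee of logarithmic order. For a \emph{fixed} $\bq$,
Jiao, Han and Weissman~\cite{JHW} found the minimax rate of estimating $\|\bq-\bp\|_1$; for uniform
$\bq$ and $n\asymp N$ it is $(\log N)^{-1/2}$. This is compatible with~\eqref{eq:main}, where $\bq$ is
drawn after $\bp$ is fixed.

Several ingredients are borrowed. Unbiased risk estimation goes back to Stein~\cite{Stein} and, for
Poisson counts, to Hudson~\cite{Hudson}; on the empty bins our formula is Good's estimate of the missing
mass~\cite{Good}. Lower bounds for nonsmooth functionals through two nearly indistinguishable product
priors are developed in~\cite{LNS,CL,WY,JHW}. We build the priors by Poisson summation in place of
polynomial duality. Dither with a prescribed characteristic function is classical in
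quantization~\cite{Schuchman}. Singh~\cite{Singh} showed that a lattice spoils the second-order accuracy
of the bootstrap of a mean, and Lahiri~\cite{Lahiri} used added noise in that problem. With many bins
the lattice terms accumulate and affect the first order.

Section~\ref{sec:basics} collects the tools and \S\ref{sec:edge} studies a single edge. The construction
is in \S\ref{sec:upper}. The priors are prepared in \S\ref{sec:priors} and used in \S\ref{sec:lower} for
the two $\ell_1$ lower bounds. The discrete total variation and the bootstrap occupy \S\ref{sec:dtv}.
The expansion of~\cite{BE3} motivates the arguments but is not used in them, since we need bounds that
are uniform in $n$.

\section{Multinomial and Poisson counts: basics}\label{sec:basics}

An estimate $\bq$ and an error estimate $T$ are functions of $X$ and of a common independent source of
randomness. We write $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$ and use freely that
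$\max_k\pi_k(\lambda)\le C(1+\lambda)^{-1/2}$. Unless stated otherwise, $c$ and $C$ are positive absolute
constants that may change from line to line.

\subsection{Passing between the two models}

\begin{lemma}[Fixed intensities]\label{lem:transfer}
Let $X\sim\Mult(N;\bp)$ and let $X^\circ$ have independent $\Poi(Np_i)$ coordinates.
\begin{enumerate}
\item[(a)] If $H$ changes by at most $B$ when one count is raised by one, then
$\E\bigl(H(X)-\E H(X^\circ)\bigr)^2\le3B^2N$.
\item[(b)] Let $I$ be a set of bins with $\kappa=1-\sum_{i\in I}p_i>0$. The law of $(X_i)_{i\in I}$ has
density $\varrho(\sum_{i\in I}x_i)$ with respect to that of $(X^\circ_i)_{i\in I}$, where
\[
	\varrho(m)=\pi_{N-m}(N\kappa)/\pi_N(N)\le C\kappa^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing one observation changes $H$ by at most $2B$, so the Efron--Stein inequality gives
$\Var H(X)\le2B^2N$. Build $X$ and $X^\circ$ from the first $N$ and the first $M\sim\Poi(N)$ terms of one
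i.i.d.\ sequence. Then $|\E H(X)-\E H(X^\circ)|\le B\E|M-N|\le B\sqrt N$.
(b) The law of $X$ is that of $X^\circ$ given that its total is $N$, and $\pi_N(N)\ge cN^{-1/2}$.
\end{proof}

For the lower bounds the intensities are random. Let $\lambda=(\lambda_i)$ have independent nonnegative
coordinates, and put $S=\sum_i\lambda_i$ and $\bp=\lambda/S$ (uniform if $S=0$). Given $\lambda$, take an
i.i.d.\ sequence from $\bp$ and two independent $\Poi(S)$ variables $M^\circ,M^\bullet$. Let $X$ count the
first $N$ terms, $X^\circ$ the first $M^\circ$ terms, and $X^\bullet$ the $M^\bullet$ terms that follow
those. Let $\cD$ consist of $M^\circ$ and the list of the first $M^\circ+M^\bullet$ terms. Given $\lambda$,
we have $X\sim\Mult(N;\bp)$, and all $X_i^\circ,X_i^\bullet$ are independent with laws $\Poi(\lambda_i)$.

\begin{lemma}[Random intensities]\label{lem:random}
Suppose $\E(S-N)^2=O(N)$. Then
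\[
	\E\|N\bp-\lambda\|_1^2+\E\|X-X^\circ\|_1^2=O(N).
\]
The data $\cD$ determine $X$ outside an event of probability $O(1/N)$, and the law of $\cD$ given
$(X^\circ,X^\bullet)$ does not depend on $\lambda$. For two such priors, the total variation distance
between the laws of $X$ is at most $O(1/N)$ plus the sum over $i$ of the distances between the two
mixtures of $\Poi(2\lambda_i)$.
\end{lemma}

\begin{proof}
The two norms equal $|S-N|$ and $|M^\circ-N|$, and $\E(M^\circ-N)^2=\E S+\E(S-N)^2$. Chebyshev's
inequality gives $\Pr(M^\circ+M^\bullet<N)=O(1/N)$. Given their counts, the two parts of the list are in
uniformly random order. Finally, $X_i^\circ$ given $X_i^\circ+X_i^\bullet$ is binomial with parameter
$\frac12$, whatever $\lambda_i$ is.
\end{proof}

\subsection{A band-limited density}

Fix an even, strictly positive Schwartz probability density $w$ whose characteristic function $\hat w$ is
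nonnegative and vanishes outside $[-\frac12,\frac12]$. To obtain one, take a smooth, even, nonnegative bump
supported in $[-\frac14,\frac14]$, normalize the square of its Fourier transform to a density, and convolve
that density with itself. The letters $W,W',W_i$ denote independent variables with density $w$. By Fourier
inversion $w$ is entire, and for real $x,y$
\begin{equation}\label{eq:w}
	|w^{(m)}(x)|\le2^{-m},\qquad |w(x+iy)|\le\frac{Ce^{|y|}}{1+x^2}.
\end{equation}
The second bound uses two integrations by parts. We shall also need the identity
\begin{equation}\label{eq:abs}
	|y|=\frac1\pi\int_\R\frac{1-\cos ty}{t^2}\,dt .
\end{equation}

\section{The mean of one edge}\label{sec:edge}

Let $P\sim\Poi(a)$ and $Q\sim\Poi(b)$ be independent, and put $D=Q-P$ and $s=a+b$. For an independent noise
variable $\xi\in\{W,\ W-1,\ W-W'\}$ define
\[
	F(a,b)=\E|D-(b-a)|,\qquad F_\xi(a,b)=\E|D-(b-a)+\xi| .
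\]
The function $F$ is continuous and symmetric. It is the Poisson mean of one term of $d_{\bp}$, and $F(0,b)$
is the Poisson mean of one term of the $\ell_1$ error. In each of the three cases the characteristic function
$\chi$ of $\xi$ vanishes outside $[-\frac12,\frac12]$.

\begin{lemma}[The edge function]\label{lem:edge}
\leavevmode
\begin{enumerate}
\item[(a)] If $b-a\notin\Z$, then
\[
	0\le\partial_bF(a,b)=2\bigl(1-\{b-a\}\bigr)\Pr\bigl(D=\lfloor b-a\rfloor\bigr)\le C(1+s)^{-1/2}.
\]
\item[(b)] If $\E\xi=0$, then $0\le F_\xi-F\le C(1+s)^{-1/2}$.
\item[(c)] For $s\ge1$, $F(a,b)=\sqrt{2s/\pi}+O(s^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
One of $a,b$ is at least $s/2$, so $\max_m\Pr(D=m)\le C(1+s)^{-1/2}$. Put $Z=D-(b-a)$.

(a) Differentiating the Poisson weights and the centering gives
$\partial_bF=\E\bigl[|Z+1|-|Z|-\sgn Z\bigr]$. The integrand equals $2(1+Z)$ for $-1<Z<0$ and vanishes at the
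other non-integer points.

(b) We have $0\le\E|x+\xi|-|x|\le2\E(|\xi|-|x|)^+$. The sum of the right side over any translate of $\Z$ is
at most $C$.

(c) The real part of the characteristic function of $Z$ is
\[
	\varphi(t)=e^{-s(1-\cos t)}\cos\bigl((b-a)(\sin t-t)\bigr).
\]
By Taylor expansion for $|t|\le\frac12$, and trivially for $|t|>\frac12$,
\[
	|\hat w(t)\varphi(t)-e^{-st^2/2}|\le C(t^2+st^4+s^2t^6)e^{-st^2/4}.
\]
Now \eqref{eq:abs} gives $F_W=\sqrt{2s/\pi}+O(s^{-1/2})$, and (b) applies.
\end{proof}

The sawtooth in (a) is the exact Poisson counterpart of the $B_2$ term of~\cite{BE3}. It shows that $F$ has
kinks at integer values of $b-a$. The dithered function $F_\xi$ has none, and it has a stable unbiased
estimate.

\begin{proposition}[Unbiased estimate of a dithered edge]\label{prop:U}
Put $z(t)=e^{it}-it$ and, for integers $x,y\ge0$,
\begin{equation}\label{eq:U}
	U_\xi(x,y)=\frac1\pi\int_\R
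	\frac{1-\operatorname{Re}\bigl[\chi(t)\,z(-t)^x\,z(t)^y\bigr]}{t^2}\,dt .
\end{equation}
Then $\E U_\xi(P,Q)=F_\xi(a,b)$ for all $a,b\ge0$. Raising $x$ or $y$ by one changes $U_\xi$ by at most
$C(1+x+y)^{-1/2}$, and $\Var U_\xi(P,Q)\le C$.
\end{proposition}

\begin{proof}
For $|t|\le\frac12$,
\[
	|z(t)|^2=1-2t\sin t+t^2\le1-\tfrac12t^2,\qquad |z(t)-1|\le\tfrac12t^2 .
\]
In particular the integrand in \eqref{eq:U} is nonnegative. The Poisson generating function gives
\[
	\E z(t)^Q=\exp\bigl(b(e^{it}-1-it)\bigr)=\E e^{it(Q-b)},
\]
and likewise for $P$. Unbiasedness follows from \eqref{eq:abs} and Tonelli's theorem. An increment of $U_\xi$
is at most $\frac1{2\pi}\int_{-1/2}^{1/2}e^{-(x+y)t^2/4}\,dt$ in absolute value. The Poisson Poincar\'e
inequality then bounds the variance by $Cs\E(1+P+Q)^{-1}\le C$.
\end{proof}

\section{An estimate whose error is known to order $N^{-1/2}$}\label{sec:upper}

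\begin{theorem}[Error estimation at the parametric rate]\label{thm:upper}
For every $\delta\in(0,1]$ there are a randomized probability vector $\bq$, supported on the occupied bins, and
a statistic $T$ such that, for all $n$, $N$ and $\bp$,
\begin{align}
	\E\bigl(T-\|\bq-\bp\|_1\bigr)^2&\le e^{C/\delta^2}/N,\label{eq:cert}\\
	\E\bigl[\|\bq-\hp\|_1\bigm|X\bigr]&\le\frac\delta N\sum_i\sqrt{X_i}\le\delta,\label{eq:close}\\
	\E\|\bq-\bp\|_1&\le(1+\delta)\E\|\hp-\bp\|_1+\delta/\sqrt N.\label{eq:risk}
\end{align}
\end{theorem}

By Chebyshev's inequality, \eqref{eq:cert} gives a two-sided interval of length $O(N^{-1/2})$ for the realized
error, at any fixed level and fixed $\delta$. The choice $\delta=(\log N)^{-1/4}$ gives a vanishing
perturbation and accuracy $N^{-1/2+o(1)}$.

Adding $W$ is a small perturbation of a large count, but not of a small one. Small counts need a finer dither,
which we take to be band-limited on the square-root scale.

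\subsection{Dithering the small counts}

Let $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant, and put $K=\lceil\eta^{-2}\rceil$. For
$a\ge0$ let $V=\sqrt a+\eta W$, and let $\mu_a$ be the law on $[0,\infty)$ given by
\[
	\int g\,d\mu_a=\E\bigl[|V|\,g(V^2)\bigr]\big/\E|V| .
\]
The weight $|V|$ cancels the singularity of the density of $V^2$ at the origin.

\begin{lemma}[The fine dither]\label{lem:fine}
We have $\int(y-a)^2\,d\mu_a(y)\le C\eta^2(a+\eta^2)$. The density of $\mu_a$ is the restriction to
$[0,\infty)$ of an entire function $f_a$ with $|f_a^{(m)}(0)|\le e^{CK}2^{-m}$ for all $m\ge0$.
\end{lemma}

\begin{proof}
By convexity and symmetry, $\E|V|\ge\max(\sqrt a,\eta\E|W|)$. The first claim follows from this and from
$V^2-a=2\eta\sqrt a\,W+\eta^2W^2$. A change of variables gives
\begin{align*}
	f_a(y)&=\frac{w\bigl((\sqrt a+\sqrt y)/\eta\bigr)+w\bigl((\sqrt a-\sqrt y)/\eta\bigr)}{2\eta\E|V|}\\
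	&=\frac1{\eta\E|V|}\sum_{m\ge0}\frac{w^{(2m)}(\sqrt a/\eta)}{\eta^{2m}\,(2m)!}\,y^m .
\end{align*}
By \eqref{eq:w} and $(2m)!\ge(m!)^2$,
\[
	|f_a^{(m)}(0)|\le C\eta^{-2}\,2^{-m}\frac{(2\eta^2)^{-m}}{m!}
	\le C\eta^{-2}e^{1/(2\eta^2)}\,2^{-m}.\qedhere
\]
\end{proof}

\begin{definition}[Dithering rule]\label{def:rule}
The \emph{rule} with centers $a_1,\dots,a_K\in[0,4K]$ and shift $\iota\in\{0,1\}$ assigns a law $\nu_k$ to each
count $k$. The law $\nu_0$ is the point mass at $0$; $\nu_k=\mu_{a_k}$ for $1\le k\le K$; and $\nu_k$ is the law
of $k-\iota+W$ for $k>K$. We put $\psi_k(\lambda)=\int|y-\lambda|\,d\nu_k(y)$.
\end{definition}

If $Y_i$ is drawn from $\nu_{X_i}$, then $\sum_i\psi_{X_i}(Np_i)$ is the conditional mean of $\|Y-N\bp\|_1$
given $X$.

\begin{proposition}[Error estimate for a rule]\label{prop:rule}
For each rule there is a function $u$ on the nonnegative integers, with $u(0)=0$, such that for all $n$, $N$ and
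$\bp$
\[
	\E\Bigl(\sum_iu(X_i)-\sum_i\psi_{X_i}(Np_i)\Bigr)^2\le e^{CK}N .
\]
\end{proposition}

\begin{proof}
Let $\xi=W-\iota$ and, for $\lambda\ge0$,
\[
	r_k(\lambda)=\psi_k(\lambda)-\E|k-\lambda+\xi| .
\]
Then $r_k=0$ for $k>K$. We claim that for $k\le K$ the function $r_k$ extends to an entire function with
\begin{equation}\label{eq:rk}
	|r_k^{(m)}(0)|\le e^{CK}2^{-m}\qquad(m\ge0).
\end{equation}
Indeed $\psi_0(\lambda)=\lambda$. For $1\le k\le K$ we have $\psi_k(0)\le CK$, $\psi_k'(0)=-1$ and
$\psi_k''=2f_{a_k}$, so Lemma~\ref{lem:fine} applies. The function $\E|k-\lambda+\xi|$ is $O(K)$ at $0$, has
slope at most $1$ in absolute value, and has second derivative $2w(\lambda-k+\iota)$, so \eqref{eq:w} applies.

Define
\begin{equation}\label{eq:u}
	u(x)=U_\xi(0,x)+\sum_{k=0}^{\min(x,K)}\binom xk\,r_k^{(x-k)}(0).
\end{equation}
Then $u(0)=\E|\xi|+r_0(0)=0$. For $Q\sim\Poi(\lambda)$, the $k$-th term of the sum has mean
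\[
	\sum_{m\ge0}e^{-\lambda}\frac{\lambda^{k+m}}{k!\,m!}\,r_k^{(m)}(0)=\pi_k(\lambda)\,r_k(\lambda).
\]
Together with Proposition~\ref{prop:U}, this gives $\E u(Q)=\E\psi_Q(\lambda)$. Hence
\[
	H(x)=\sum_i\bigl[u(x_i)-\psi_{x_i}(Np_i)\bigr]
\]
has mean zero in the Poisson model.

By \eqref{eq:rk}, the sum in \eqref{eq:u} is at most $e^{CK}2^K\sum_k\binom xk2^{-x}=e^{CK}2^K$ in absolute
value. The increments of $U_\xi$ are bounded. Also $\psi_x(\lambda)$ differs from $|x-\lambda|$ by at most
$\int|y-x|\,d\nu_x(y)\le CK$. So the increments of $H$ are at most $e^{CK}$, and Lemma~\ref{lem:transfer}(a)
completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: the estimate} The mean of $\mu_a$ is continuous in $a$ and lies within $C\eta(\sqrt a+\eta)$
of $a$. For $1\le k\le K$ we can therefore choose $a_k$ with $|a_k-k|\le C\eta\sqrt k$ so that $\mu_{a_k}$ has
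mean exactly $k$. Let $\nu^0,\nu^1$ be the rules with these centers and shifts $0,1$, and let $u^0,u^1$ be their
error estimates. By Lemma~\ref{lem:fine}, and because $\eta^2k\ge1$ for $k>K$,
\begin{equation}\label{eq:second}
	\int(y-k)^2\,d\nu_k^\iota(y)\le C\eta^2k\qquad(k\ge0).
\end{equation}
If $\eta_0$ is small, then $\E(k-1+W)^-\le1$ for $k>K$. Thus
$\int y^+d\nu^1_k\le k\le\int y^+d\nu_k^0$ for every $k$.

Given $X$, draw the $Y_i$ independently from $(1-\alpha)\nu^0_{X_i}+\alpha\nu^1_{X_i}$. By the last
inequalities we can choose $\alpha=\alpha(X)\in[0,1]$ so that $\Sigma=\sum_iY_i^+$ has conditional mean $N$. Put
\[
	\bq=\frac{Y^+}{\Sigma},\qquad
	T=\frac1N\sum_i\bigl[(1-\alpha)u^0(X_i)+\alpha u^1(X_i)-Y_i^-\bigr],
\]
with $\bq=\hp$ if $\Sigma=0$. In both cases $\|N\bq-Y^+\|_1=|\Sigma-N|$.

\paragraph{Step 2: the error estimate} Since $Np_i\ge0$,
\[
	\|Y^+-N\bp\|_1=\|Y-N\bp\|_1-\sum_iY_i^- .
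\]
By \eqref{eq:second}, both $\Sigma$ and $\|Y-N\bp\|_1$ have conditional variance at most $CN$. The conditional
mean of $\|Y-N\bp\|_1$ is the convex combination, with weights $1-\alpha$ and $\alpha$, of the conditional means
under the two rules. Its distance from $\sum_i[(1-\alpha)u^0(X_i)+\alpha u^1(X_i)]$ is therefore at most the sum
of the two errors in Proposition~\ref{prop:rule}, whatever $\alpha$ is. Hence
\[
	\E\bigl(NT-\|N\bq-N\bp\|_1\bigr)^2\le e^{CK}N .
\]

\paragraph{Step 3: the distance from the histogram} We have $\|N\bq-X\|_1\le2\|Y-X\|_1$, and by
\eqref{eq:second} the conditional mean of the right side is at most $C\eta\sum_i\sqrt{X_i}$. Suppose that
$p_i\le\frac12$, and put $v=\Var X_i\ge Np_i/2$. The fourth central moment of $X_i$ is at most $v+3v^2$, so
H\"older's inequality gives
\[
	\E|X_i-Np_i|\ge\frac v{\sqrt{1+3v}}\ge c\min\bigl(Np_i,\sqrt{Np_i}\bigr)\ge c\E\sqrt{X_i}.
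\]
At most one bin has $p_i>\frac12$, and there $\sqrt{X_i}\le\sqrt N$. Taking $\eta=c\delta$ with $c$ small proves
\eqref{eq:cert}--\eqref{eq:risk}.\qed

\subsection{Choosing the rule from the data}

The error estimates can also be used to select the centers. Let $\mathrm{opt}(X,\bp)$ be the minimum of
$\|\bq'-\bp\|_1$ over all real vectors $\bq'$ that vanish on the empty bins and satisfy $q_i'=q_j'$ whenever
$X_i=X_j$. This is the oracle that the algorithm of Valiant and Valiant is designed to emulate~\cite[\S3]{VV},
and approaching it is their idea. The new assertion below is the second inequality.

\begin{corollary}[Oracle risk with a known error]\label{cor:oracle}
For every $\delta\in(0,1]$ there are a randomized real vector $\bq$, a statistic $T$ and a constant $C_\delta$
such that, for all $n$, $N$ and $\bp$,
\begin{gather*}
	\E\|\bq-\bp\|_1\le\E\mathrm{opt}(X,\bp)+\delta+C_\delta/\sqrt N,\\
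	\E\bigl(T-\|\bq-\bp\|_1\bigr)^2\le C_\delta/N .
\end{gather*}
\end{corollary}

\begin{proof}
Consider the finitely many rules with shift $0$ and all $\sqrt{a_k}\in\eta\Z$. Select one that minimizes
$\sum_iu(X_i)$, let $NT$ be the minimum, draw the $Y_i$ independently from this rule, and put $\bq=Y/N$. Let
$\Delta$ be the largest value of $|\sum_iu(X_i)-\sum_i\psi_{X_i}(Np_i)|$ over the rules. By
Proposition~\ref{prop:rule}, $\E\Delta^2\le C_\eta N$. Since at most $N$ bins are occupied, the conditional
variance of $\|Y-N\bp\|_1$ is at most $C_\eta N$. This gives the second inequality.

The selected rule has conditional mean error within $2\Delta$ of the best rule, so it remains to exhibit one good
rule. Write the oracle vector as $Nq_i'=a^*_{X_i}$. Comparison with the zero vector gives
$\sum_i|a^*_{X_i}|\le2N$. For $1\le k\le K$, project $a_k^*$ onto $[0,4K]$ and round its square root down to
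$\eta\Z$.

The projection increases the error by at most $\sum_iNp_i\mathbf 1\{Np_i>4K,\ X_i\le K\}$, whose mean is at most
$Ne^{-K/2}$ by Chernoff's bound. By Lemma~\ref{lem:fine}, rounding and dithering cost at most
$C\eta\sum_{X_i\ge1}(1+|a^*_{X_i}|)\le C\eta N$. At most $N/K$ bins have $X_i>K$. They contribute at most
$\sqrt{N/K}\,\|X-N\bp\|_2+CN/K$, whose mean is at most $C\eta N$. Take $\eta=c\delta$.
\end{proof}

\section{Two lattices that the sample cannot distinguish}\label{sec:priors}

All the lower bounds use the same two facts. A Poisson count is almost insensitive to rapid oscillations of the
prior of $\sqrt\lambda$, whereas a function with a kink is sensitive to them.

\begin{lemma}[Rapid oscillations]\label{lem:osc}
Let $G(u)=\sum_kg_k\pi_k(2u^2)$ with $|g_k|\le1$. For $u_0\in\R$, $\sigma>0$ and $|\omega|\ge1$,
\[
	\Bigl|\int_\R G(u_0+\sigma x)\,w(x)\,e^{i\omega x}\,dx\Bigr|
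	\le C\exp\Bigl(-\frac{(|\omega|-1)^2}{16\sigma^2}\Bigr).
\]
\end{lemma}

\begin{proof}
The function $G$ is entire, and for real $u,y$
\[
	|G(u+iy)|\le e^{-2(u^2-y^2)}\,e^{2(u^2+y^2)}=e^{4y^2}.
\]
Move the line of integration to $\R+iy\sgn\omega$ with $y\ge0$. By \eqref{eq:w} the integral is at most
$C\exp\bigl(4\sigma^2y^2-(|\omega|-1)y\bigr)$. Choose $y=(|\omega|-1)/(8\sigma^2)$.
\end{proof}

For $\theta\in\{0,1\}$ let $J_\theta$ take each value $j\in\Z+\theta/2$ with probability $w(j)$. Poisson summation
gives
\[
	\sum_{j\in\Z+\theta/2}w(j)e^{itj}=\sum_{m\in\Z}(-1)^{\theta m}\hat w(t+2\pi m).
\]
The right side equals $\hat w(t)$ near $0$. So the weights do sum to $1$, and $J_0$ and $J_1$ are symmetric
variables with the same moments as $W$. Their first absolute moments differ, because by \eqref{eq:abs}
\begin{equation}\label{eq:gamma}
	\E|J_1|-\E|J_0|=\frac2\pi\sum_{m\text{ odd}}\int_\R\frac{\hat w(t+2\pi m)}{t^2}\,dt>0 .
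\end{equation}

\begin{lemma}[The two lattice priors]\label{lem:pair}
There is $c_0\in(0,1)$ with the following property. Let $\Lambda\ge1$ be an integer, let
$0<h\le c_0\Lambda^{-1/2}$, and put $\lambda^{(\theta)}=(\sqrt\Lambda+hJ_\theta)^2$. Then:
\begin{enumerate}
\item[(a)] both $\lambda^{(\theta)}$ have mean $\Lambda+h^2\E W^2\le\Lambda+\frac16$ and variance at most
$C\Lambda h^2$;
\item[(b)] the two mixtures of $\Poi(2\lambda^{(\theta)})$ are within $Ce^{-1/h^2}$ in total variation;
\item[(c)] $\E F(a,\lambda^{(1)})-\E F(a,\lambda^{(0)})\ge ch$ for $a=0$ and for $a=\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by expanding the square. For (b), take $G$ as in Lemma~\ref{lem:osc}. By Cauchy's estimates
$G(\sqrt\Lambda+hx)w(x)$ is a Schwartz function of $x$. Poisson summation and Lemma~\ref{lem:osc} bound the
difference of its sums over the two lattices by
\[
	C\sum_{m\text{ odd}}\exp\Bigl(-\frac{(2\pi|m|-1)^2}{16h^2}\Bigr)\le Ce^{-1/h^2}.
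\]

For (c), let $\beta=\Pr(D=\Lambda-a)$, computed at $b=\Lambda$. It equals $\pi_\Lambda(\Lambda)$ or
$\sum_k\pi_k(\Lambda)^2$, so $\beta\asymp\Lambda^{-1/2}$. We claim that
\begin{equation}\label{eq:kink}
	F(a,\Lambda+v)=F(a,\Lambda)+2\beta v^++O\bigl(v^2/\sqrt\Lambda\bigr)\qquad(v\ge-\Lambda).
\end{equation}
For $|v|<1$ we have $\partial_b\Pr(D=m)=\Pr(D=m-1)-\Pr(D=m)=O(\Lambda^{-1/2})$. Lemma~\ref{lem:edge}(a) then
shows that $\partial_bF=2\beta+O(v/\sqrt\Lambda)$ for $0<v<1$, and that $\partial_bF=O(|v|/\sqrt\Lambda)$ for
$-1<v<0$. For $|v|\ge1$ the same lemma gives
\[
	|F(a,\Lambda+v)-F(a,\Lambda)|\le C\bigl|\sqrt{\Lambda+v}-\sqrt\Lambda\bigr|\le C|v|/\sqrt\Lambda .
\]
This proves \eqref{eq:kink}. Inserting $v=2\sqrt\Lambda\,hJ_\theta+h^2J_\theta^2$, we obtain
\[
	\E F(a,\lambda^{(\theta)})=F(a,\Lambda)+2\beta\sqrt\Lambda\,h\E|J_\theta|+O(\sqrt\Lambda\,h^2).
\]
Now (c) follows from \eqref{eq:gamma} if $c_0$ is small.
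\end{proof}

\section{Lower bounds for the $\ell_1$ error}\label{sec:lower}

\subsection{The price of a small perturbation}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
There are absolute constants $c,\delta_0>0$ and $N_0$ such that the following holds for $n=N\ge N_0$ and
$0\le\delta\le\delta_0$. If $\bq$ is a randomized probability vector with $\sup_{\bp}\E\|\bq-\hp\|_1\le\delta$,
then every statistic $T$ satisfies
\[
	\sup_{\bp}\E\bigl|T-\|\bq-\bp\|_1\bigr|
	\ge\min\Bigl\{\frac{e^{c/\delta^2}}{\sqrt N},\ \frac c{\sqrt{\log N}}\Bigr\}.
\]
For $\delta=0$ the first entry of the minimum is read as $+\infty$.
\end{theorem}

No structure is imposed on $\bq$. We use two priors that mix the lattices of Lemma~\ref{lem:pair} in slightly
different proportions. The resulting difference in the error can be far smaller than $\delta$, so the triangle
inequality does not reduce $\bq$ to $\hp$. We compare posterior means instead.

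\begin{proof}
\emph{Step 1 (the priors).} Put
\[
	h=\max\bigl\{C_1\delta,\ (2\log N)^{-1/2}\bigr\},\qquad
	\varepsilon=\min\bigl\{\tfrac12,\ c_1N^{-1/2}e^{1/(2h^2)}\bigr\},
\]
where $C_1$ is large and $c_1$ is small. After these are fixed, $\delta_0$ and $N_0$ are chosen to make $h$ as
small as required. Use Lemma~\ref{lem:pair} with $\Lambda=1$. Let $n'=\lfloor N/(1+h^2\E W^2)\rfloor\ge N/2$, and
put $\lambda_i=0$ for $i>n'$. Independently for each $i\le n'$, draw a sign $\zeta_i$, and let $\lambda_i$ be a
copy of $\lambda^{(1)}$ if $\zeta_i=1$ and of $\lambda^{(0)}$ if $\zeta_i=-1$. The subscripts $0,+,-$ refer to the
priors under which $\E\zeta_i$ equals $0,\varepsilon,-\varepsilon$. Lemma~\ref{lem:random} applies to all three.

We may assume that $0\le T\le2$. On the event that $\cD$ does not determine $X$, redefine $(\bq,T)$ as a constant.
This changes the expectations in the theorem by $O(1/N)$, and makes $(\bq,T)$ a randomized function of $\cD$.

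Put $Z_i=(X_i^\circ,X_i^\bullet)$ and $r(z)=\E_0[\zeta_i\mid Z_i=z]$. By Lemma~\ref{lem:pair}(b),
\[
	\E_0r(Z_i)^2\le\E_0|r(Z_i)|\le Ce^{-1/h^2}.
\]
The likelihood ratios of $\cD$ are $\ell_\pm=\prod_{i\le n'}(1\pm\varepsilon r(Z_i))$. If $c_1$ is small, then
\[
	\E_0(\ell_\pm-1)^2\le\bigl(1+C\varepsilon^2e^{-1/h^2}\bigr)^N-1\le\tfrac1{32},
\]
and therefore
\begin{equation}\label{eq:lr}
	{\Pr}_0\bigl(\min(\ell_+,\ell_-)\ge\tfrac12\bigr)\ge\tfrac34 .
\end{equation}

\emph{Step 2 (posterior means).} Let $Y=N\bq$, and let $m_\pm$ be the conditional mean of $\|Y-\lambda\|_1$ under
the prior $\pm$, given $\cD$ and the auxiliary randomness. Under this conditioning $Y$ is fixed and the $\lambda_i$
are independent, each with its posterior law given $Z_i$. So the expected conditional variance of
$\|Y-\lambda\|_1$ is at most $\sum_i\Var\lambda_i\le CN$. With Lemma~\ref{lem:random},
\begin{equation}\label{eq:post}
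	\E_\pm\bigl|N\|\bq-\bp\|_1-m_\pm\bigr|\le C\sqrt N .
\end{equation}
The posterior law of $(\zeta_i,\lambda_i)$ under $\pm$ has density
$(1\pm\varepsilon\zeta_i)/(1\pm\varepsilon r(Z_i))$ with respect to the one under $0$. Hence
\[
	m_+-m_-=\varepsilon\sum_{i\le n'}\kappa(Y_i,Z_i),\qquad
	\kappa(y,z)=\frac{2\Cov_0\bigl(|y-\lambda_i|,\zeta_i\mid Z_i=z\bigr)}{1-\varepsilon^2r(z)^2}.
\]
The function $\kappa$ is $3$-Lipschitz in $y$. The effect of the perturbation therefore carries the same factor
$\varepsilon$ as the signal.

\emph{Step 3 (separation).} Put $g_i=|X_i^\circ-\lambda_i|$. Then
\[
	\kappa(X_i^\circ,Z_i)=2\E_0[g_i\zeta_i\mid Z_i]+O\bigl(|r(Z_i)|\E_0[g_i\mid Z_i]\bigr).
\]
These variables are i.i.d.\ under the prior $0$ and have bounded variance. By the Cauchy--Schwarz inequality and
Lemma~\ref{lem:pair}(c), their mean is
\[
	\E F(0,\lambda^{(1)})-\E F(0,\lambda^{(0)})+O\bigl(e^{-1/(2h^2)}\bigr)\ge c_2h,
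\]
with $c_2$ absolute. Also $\E_0\|Y-X^\circ\|_1\le\delta N+C\sqrt N$. The inequalities of Chebyshev and Markov show
that, with $\Pr_0$-probability at least $\frac34$,
\[
	m_+-m_-\ge\varepsilon\bigl(\tfrac14c_2Nh-30\delta N-C\sqrt N\bigr)\ge\tfrac18c_2\,\varepsilon Nh,
\]
provided that $C_1$ and $N_0$ are large. By \eqref{eq:lr},
\[
	\E_+|NT-m_+|+\E_-|NT-m_-|\ge\E_0\bigl[\min(\ell_+,\ell_-)\,|m_+-m_-|\bigr]\ge c\,\varepsilon Nh .
\]
With \eqref{eq:post}, the supremum in the theorem is at least $c\varepsilon h-CN^{-1/2}$.

If $\varepsilon=\frac12$, this is at least $c/\sqrt{\log N}$. If $\varepsilon<\frac12$, then $h=C_1\delta$, since
the other value of $h$ gives $e^{1/(2h^2)}=N$. The bound is then $N^{-1/2}\bigl(c\,he^{1/(2h^2)}-C\bigr)$, which
exceeds $N^{-1/2}e^{1/(4h^2)}$ for small $h$.
\end{proof}

\subsection{Natural estimates}

A randomized vector $\bq\in\R^n$ is \emph{natural} if, almost surely, $X_i=X_j$ implies $q_i=q_j$. The mass given
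to a count may depend on the entire sample and on auxiliary randomness.

\begin{theorem}[Equal counts must be treated unequally]\label{thm:natural}
For every $A\ge1$ there are $c_A>0$ and $N_A$ such that the following holds for $N\ge N_A$ and $N/A\le n\le N$. If
$\bq$ is natural and $\sup_{\bp}\E\|\bq-\bp\|_1\le\frac12$, then every statistic $T$ satisfies
\[
	\sup_{\bp}\E\bigl|T-\|\bq-\bp\|_1\bigr|\ge\frac{c_A}{\log N}.
\]
\end{theorem}

Some accuracy must be assumed, because the zero vector is natural and has the known error $1$. The empirical
distribution meets the assumption when $N\ge4n$. The kinks are now placed by $\bq$, at positions that we do not
control, so the frequency of the prior will be found by averaging.

\begin{proof}
Constants in this proof may depend on $A$.

\emph{Step 1 (the priors).} Put $\sigma^2=N/(n\E W^2)$ and $\Omega=1+6\sigma\sqrt{\log N}$, and let
$\omega\ge\Omega$. Let $\lambda_i=\sigma^2x_i^2$, where the $x_i$ are i.i.d.\ with density
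$w(x)(1+\tau\cos\omega x)$ and $\tau\in\{0,1,-1\}$. Since $\hat w$ vanishes near $\pm\omega$, these are probability
densities and $\E\lambda_i=N/n$. Each moment of $\lambda_i$ is bounded uniformly in $\omega$. By
Lemmas~\ref{lem:osc} and~\ref{lem:random}, the three laws of $X$ are within $C/N$ of each other in total variation.

\emph{Step 2 (the error as an integral).} Write $Nq_i=a_{X_i}$, where $a=(a_k)_{k\ge0}$ is a random sequence, with
$a_k=0$ if the count $k$ does not occur. Define
\begin{gather*}
	g(y,\lambda)=|y-\lambda|-|y|=\int_0^\lambda\sgn(t-y)\,dt,\\
	\Psi_a(x)=w(x)\sum_k\pi_k(\sigma^2x^2)\,g(a_k,\sigma^2x^2),\\
	L=\frac Nn\bigl(\|\bq-\bp\|_1-\|\bq\|_1\bigr)=\frac1n\sum_ig(a_{X_i},Np_i)\in[-A,A].
\end{gather*}
The function $\Psi_a$ is even, so its Fourier transform is $\hat\Psi_a(\omega)=\int\Psi_a(x)\cos\omega x\,dx$. We
claim that
\begin{equation}\label{eq:ulln}
	\E_\tau\bigl|L-\hat\Psi_a(0)-\tau\hat\Psi_a(\omega)\bigr|\le CN^{-1/4}.
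\end{equation}
Replacing $Np_i$ by $\lambda_i$ changes $L$ by $O(N^{-1/2})$ in mean. Replacing $X_i$ by $X_i^\circ$ then changes it
by at most $2n^{-1}\|X-X^\circ\|_1\max_i\lambda_i$. This has mean $O(N^{-1/4})$, because
$\E\max_i\lambda_i^2\le(n\E\lambda_1^4)^{1/2}$. By the integral form of $g$, the resulting average differs from
$\hat\Psi_a(0)+\tau\hat\Psi_a(\omega)$, for all sequences $a$ at once, by at most
\[
	\sum_k\int_0^\infty\Bigl|\frac1n\sum_i\mathbf 1\{X_i^\circ=k,\lambda_i>t\}
	-{\Pr}_\tau(X_1^\circ=k,\lambda_1>t)\Bigr|\,dt .
\]
The mean of this expression is at most
$n^{-1/2}\sum_k\int_0^\infty\Pr_\tau(X_1^\circ=k,\lambda_1>t)^{1/2}\,dt$. That is $O(n^{-1/2})$, since $X_1^\circ$
and $\lambda_1$ have bounded moments of every order. This proves \eqref{eq:ulln}.

Let $T'$ be the projection of $(N/n)(T-\|\bq\|_1)$ onto $[-A,A]$. Pointwise,
\[
	\sum_{\tau=\pm1}\bigl|T'-\hat\Psi_a(0)-\tau\hat\Psi_a(\omega)\bigr|\ge2|\hat\Psi_a(\omega)|,
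\]
and all these quantities are bounded. Step~1 and \eqref{eq:ulln} therefore give
\begin{equation}\label{eq:twopoint}
	A\sup_{\bp}\E\bigl|T-\|\bq-\bp\|_1\bigr|\ge\E_0|\hat\Psi_a(\omega)|-CN^{-1/4}
	\qquad(\omega\ge\Omega).
\end{equation}
The prior $0$ does not depend on $\omega$.

\emph{Step 3 (there is a kink).} Work under the prior $0$. Fix $\varepsilon>0$ so small that, with probability
tending to $1$, the bins with
\[
	X_i\le1/\varepsilon,\qquad 10\varepsilon\le Np_i\le1/(2\varepsilon)
\]
have total $\bp$-mass at least $0.9$. This is possible by the law of large numbers for $(\lambda_i,X_i^\circ)$ and by
Lemma~\ref{lem:random}. If no $k\le1/\varepsilon$ has $a_k\in[\varepsilon,1/\varepsilon]$, then
$|q_i-p_i|\ge0.9p_i$ on these bins, and so $\|\bq-\bp\|_1\ge0.81$. But Markov's inequality gives
$\|\bq-\bp\|_1\le\frac34$ with probability at least $\frac13$. Hence, for large $N$, the event
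\[
	\mathcal K=\bigl\{a_k\in[\varepsilon,1/\varepsilon]\text{ for some }k\le1/\varepsilon\bigr\}
\]
has probability at least $\frac14$.

\emph{Step 4 (kinks cannot cancel).} In the sense of distributions, $\Psi_a''$ is the sum of a function $b_a$ and
the positive measure
\[
	\sum_{k:\,a_k>0}4\sigma\sqrt{a_k}\;\pi_k(a_k)\,w(\sqrt{a_k}/\sigma)\,
	\bigl(\delta_{\sqrt{a_k}/\sigma}+\delta_{-\sqrt{a_k}/\sigma}\bigr),
\]
where $\delta_x$ is a point mass. We have $|g(y,\lambda)|\le\lambda$, $|\partial_\lambda g|\le1$ and
$\sum_k|\pi_k^{(j)}(\lambda)|\le2^j$. As $w$ is a Schwartz function, $\|b_a\|_\infty+\|b_a\|_{L^1}\le C$ uniformly
in $a$. Since $(1+k)^2\pi_k(\lambda)\le C(1+\lambda)^2$, the atoms also have total mass at most $C$. On
$\mathcal K$ there is an atom, at a point $x_*$, of mass at least a constant $c_3>0$.

We test $\Psi_a''$ against Fej\'er's kernel, which is nonnegative. On $\mathcal K$, for any $R>0$,
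\begin{align*}
	&\frac1R\int_{-R}^R\Bigl(1-\frac{|\omega|}R\Bigr)e^{-i\omega x_*}
	\bigl(-\omega^2\hat\Psi_a(\omega)\bigr)\,d\omega\\
	&\qquad=\int\Bigl(\frac{\sin(R(x-x_*)/2)}{R(x-x_*)/2}\Bigr)^2\,\Psi_a''(dx)\ \ge\ c_3-\frac CR .
\end{align*}
Since $\omega^2|\hat\Psi_a(\omega)|\le C$, the range $|\omega|\le\Omega$ contributes at most $C\Omega/R$ to the left
side. Take $R$ to be a large constant multiple of $\Omega$. Then, on $\mathcal K$,
\[
	\frac1R\int_\Omega^R|\hat\Psi_a(\omega)|\,d\omega\ge\frac{c_3}{4R^2}.
\]
Taking expectations, we find $\omega\in[\Omega,R]$ with $\E_0|\hat\Psi_a(\omega)|\ge c/\log N$. Insert this $\omega$
into \eqref{eq:twopoint}.
\end{proof}

\section{The discrete total variation and the bootstrap}\label{sec:dtv}

In this section $\|\cdot\|$ is either $\|\cdot\|_V$ or $\|\cdot\|_1$. Both have the form
$\|y\|=\sum_{(i,j)\in\cE}|y_j-y_i|$. For the first, the edges are the pairs $(j,j+1)$. For the second, they are the
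pairs $(0,j)$, where all vectors vanish at the dummy bin $0$. In either case the edge terms are $1$-dependent when
the bins are independent.

The \emph{dithered histogram} is $X+\mathbf W$, with $\mathbf W=(W_1,\dots,W_n)$. The noise on an edge is
$\xi=W-W'$ for $\|\cdot\|_V$ and $\xi=W$ for $\|\cdot\|_1$. Put
\[
	\cF(\lambda)=\sum_{\cE}F(\lambda_i,\lambda_j),\qquad
	\cF_\xi(\lambda)=\sum_{\cE}F_\xi(\lambda_i,\lambda_j),\qquad
	\hat U=\sum_{\cE}U_\xi(X_i,X_j).
\]
Let $v(\lambda)=\Var\|\Gamma\|$, where $\Gamma$ has independent $\mathcal N(0,\lambda_i)$ coordinates, and let
$\cB_n=\{\bp:1/(2n)\le p_i\le2/n\text{ for all }i\}$.

\begin{definition}[Estimable law]
The law of a variable $L$ is \emph{estimable} along a sequence $(n,N)$ if there are distribution functions $\hat H$,
computed from the data, such that
\[
	\sup_{\bp\in\cB_n}\E\sup_t\bigl|\hat H(t)-{\Pr}_{\bp}(L\le t)\bigr|\longrightarrow0 .
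\]
\end{definition}

\begin{theorem}[The threshold $N\asymp n^{3/2}$]\label{thm:law}
Let $n\to\infty$ and $N=N(n)\ge n$.
\begin{enumerate}
\item[(a)] The law of $\|X-N\bp\|$ is estimable if and only if $N/n^{3/2}\to\infty$. In that case one may take for
$\hat H$ the conditional law of $\|X^*-X\|$, where $X^*\sim\Mult(N;\hp)$.
\item[(b)] If $N/n\to\infty$, the law of $\|X+\mathbf W-N\bp\|$ is estimable, by $\mathcal N(\hat U,v(X))$. Moreover
$\E\|X+\mathbf W-N\bp\|/\E\|X-N\bp\|\to1$ uniformly on $\cB_n$.
\end{enumerate}
\end{theorem}

Part (b) yields confidence balls for $N\bp$ of asymptotically exact level. Their center is $X+\mathbf W$ and their
radius is $\hat U+z\sqrt{v(X)}$, with $z$ a normal quantile. Part (a) places no restriction on tests of a specified
reference law, whose null distribution is known. There is also a finite-sample statement over all $\bp$.

\begin{proposition}[The realized error]\label{prop:realized}
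Let $n_0\le n\le N$, where $n_0$ is an absolute constant. Then
\begin{gather*}
	\inf_T\sup_{\bp}\E\bigl|T-\|X-N\bp\|\bigr|\ge\frac{cn}{\sqrt{N/n+\log N}}-C\sqrt N,\\
	\sup_{\bp}\E\bigl(\hat U-\|X+\mathbf W-N\bp\|\bigr)^2\le CN .
\end{gather*}
\end{proposition}

\subsection{Priors for the whole histogram}

\begin{lemma}[Two random histograms]\label{lem:hist}
Let $n_0\le n\le N$, let $\Lambda$ be an integer nearest to $N/n$, and let $0<h\le c_0\Lambda^{-1/2}$. There are
random probability vectors $\bp^0,\bp^1$ and numbers $f_0,f_1$ with
\[
	f_1-f_0\ge cnh,\qquad \E|\cF(N\bp^\theta)-f_\theta|\le Ch\sqrt N,
\]
such that the two laws of $X$ are within $Cne^{-1/h^2}+C/N$ in total variation. If also $h\le n^{-1/4}$, then
$\Pr(\bp^\theta\notin\cB_n)\le C/n$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/10\rfloor$. Give the bins $1,3,\dots,2m+1$ the intensity $\Lambda$, and the bins $2,4,\dots,2m$
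independent copies of $\lambda^{(\theta)}$. Give the remaining bins a common intensity for which $\E S=N$. By
Lemma~\ref{lem:pair}(a) this intensity does not depend on $\theta$, and it lies, as does $\Lambda$, between $2N/(3n)$
and $4N/(3n)$. Also $\Var S\le CNh^2$. Put $\bp^\theta=\lambda/S$ and $f_\theta=\E\cF(\lambda)$.

Up to a constant, $\cF(\lambda)$ equals $2\sum_{j\le m}F(\Lambda,\lambda_{2j})$ or $\sum_{j\le m}F(0,\lambda_{2j})$.
So Lemma~\ref{lem:pair}(c) gives the gap. By Lemma~\ref{lem:edge}(a), $\cF$ is Lipschitz in each coordinate. Hence
$\Var\cF(\lambda)\le CNh^2$ and $|\cF(N\bp^\theta)-\cF(\lambda)|\le C|S-N|$. The total variation bound follows from
Lemmas~\ref{lem:random} and~\ref{lem:pair}(b).

Finally, $\bp^\theta\in\cB_n$ if $|S-N|\le N/100$ and all $m$ copies of $h|J_\theta|$ are at most $1/100$. When
$h\le n^{-1/4}$, these conditions fail with probability at most $C/N+Cnh^8\le C/n$.
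\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realized}]
By Lemma~\ref{lem:transfer}(a),
\begin{equation}\label{eq:conc}
	\E\bigl|\|X-N\bp\|-\cF(N\bp)\bigr|\le C\sqrt N .
\end{equation}
Apply Lemma~\ref{lem:hist} with $h=c_0(\Lambda+2\log N)^{-1/2}$. The two laws of $X$ are then within
$C/N\le\frac12$ in total variation. So every $T$ has $\E|T-f_\theta|\ge(f_1-f_0)/4$ under one of the priors, and the
lower bound follows.

For the upper bound, $\hat U-\E\bigl[\|X+\mathbf W-N\bp\|\bigm|X\bigr]$ has bounded increments and Poisson mean zero,
by Proposition~\ref{prop:U}. Apply Lemma~\ref{lem:transfer}(a), and note that the conditional variance of
$\|X+\mathbf W-N\bp\|$ given $X$ is at most $Cn$.
\end{proof}

\subsection{A uniform central limit theorem}

Asymptotic normality of the $\ell_1$ error of a histogram is due to Beirlant, Gy\"orfi and Lugosi~\cite{BGL}. We need
a version that covers both seminorms and the dither. The proof is the usual argument of conditioning on a Poisson
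total; see~\cite{Holst}.

\begin{lemma}[Normal approximation]\label{lem:clt}
Let $n\to\infty$ and $N/n\to\infty$, and write $\lambda=N\bp$. Uniformly over $1/(4n)\le p_i\le4/n$, the variables
\[
	\frac{\|X-\lambda\|-\cF(\lambda)}{\sqrt{v(\lambda)}},\qquad
	\frac{\|X+\mathbf W-\lambda\|-\cF_\xi(\lambda)}{\sqrt{v(\lambda)}}
\]
are asymptotically standard normal, $v(\lambda)\asymp N$, and $v(X)/v(\lambda)\to1$ in probability.
\end{lemma}

\begin{proof}
The function $v$ is a sum of $O(n)$ covariances. Each is continuous and homogeneous of degree one in at most three
intensities. They are nonnegative, because the Hermite expansion of $|\cdot|$ has only even terms. Hence
$v(\lambda)\asymp N$. Since $X_i/\lambda_i\to1$ in $L^2$ uniformly, we also have $\E|v(X)-v(\lambda)|=o(N)$.

For the limit law it suffices to treat an arbitrary sequence $\bp$, passing to subsequences where needed. Fix
$\rho\in(0,\frac1{10})$ and let $I$ consist of the first $\lfloor(1-\rho)n\rfloor$ bins. Let $S_I$ be the sum of the
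edge terms inside $I$, and $M_I$ the total count in $I$, both centered at their Poisson means.

In the Poisson model, $(S_I,M_I)/\sqrt N$ is a sum of $1$-dependent vectors with fourth moments $O(n^{-2})$. After
division by $\sqrt{N/n}$, the centered counts are uniformly asymptotically normal with bounded fourth moments, and
the noise is negligible. So the covariance matrix of $(S_I,M_I)/\sqrt N$ differs by $o(1)$ from its analogue for
$\Gamma$. In that analogue the off-diagonal entry is zero, by the symmetry $\Gamma\mapsto-\Gamma$. By the central
limit theorem for $1$-dependent arrays, $S_I/\sqrt N$ and $M_I/\sqrt N$ are asymptotically independent and normal.

By Lemma~\ref{lem:transfer}(b), with $\kappa\ge\rho/4$, the multinomial law on $I$ has a bounded density with respect
to the Poisson law. By the Poisson local limit theorem this density is
\[
	\kappa^{-1/2}\exp\bigl(-M_I^2/(2N\kappa)\bigr)+o(1),
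\]
uniformly. It has mean $1$, so asymptotic independence shows that $S_I/\sqrt N$ has the same limit in both models.

The remaining edges involve bins of total probability at most $\frac12$. By Lemma~\ref{lem:transfer}(b), their
centered sum has second moment at most $C\rho N$ in the multinomial model. The same bound holds for $\Gamma$. Now
let $\rho\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\paragraph{Step 1: sums over edges} Let $\bp\in\cB_n$, and let $g(X_i,X_j)$ have Poisson variance at most $C$ on each
edge. Cut the edges into ten consecutive blocks of nearly equal length. Each block involves bins of total probability
at most $\frac12$. Lemma~\ref{lem:transfer}(b) and $1$-dependence give
\begin{equation}\label{eq:blocks}
	\E\Bigl(\sum_{\cE}\bigl[g(X_i,X_j)-\E g(X^\circ_i,X^\circ_j)\bigr]\Bigr)^2\le Cn .
\end{equation}

\paragraph{Step 2: the dithered histogram} Let $N/n\to\infty$. By \eqref{eq:blocks} and Proposition~\ref{prop:U},
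$\E(\hat U-\cF_\xi(N\bp))^2=o(N)$. Lemma~\ref{lem:clt} now gives the first claim of (b). By
Lemma~\ref{lem:transfer}(a), the two expectations in (b) are $\cF_\xi(N\bp)+O(\sqrt N)$ and $\cF(N\bp)+O(\sqrt N)$.
Lemma~\ref{lem:edge} gives $\cF(N\bp)\asymp\sqrt{nN}$ and $\cF_\xi(N\bp)-\cF(N\bp)=O(n^{3/2}N^{-1/2})$. This proves
the second claim.

\paragraph{Step 3: the bootstrap above the threshold} Let $N/n^{3/2}\to\infty$. By Chernoff's bound, all $\hat p_i$
lie in $[1/(4n),4/n]$ with probability tending to $1$. On this event Lemma~\ref{lem:clt} applies to $\hp$ as well as
to $\bp$. It remains to show that $(\cF(X)-\cF(N\bp))/\sqrt N\to0$ in probability.

For $Q\sim\Poi(s)$ we have $\Var\sqrt Q\le\E(\sqrt Q-\sqrt s)^2\le1$, and hence
$0\le\sqrt s-\E\sqrt Q\le s^{-1/2}$. Apply Lemma~\ref{lem:edge}(c), and then \eqref{eq:blocks} with
$g(x,y)=\sqrt{x+y}$. Uniformly on $\cB_n$,
\[
	\cF(X)-\cF(N\bp)=O_P\bigl(\sqrt n+n^{3/2}N^{-1/2}\bigr)=o_P(\sqrt N).
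\]

\paragraph{Step 4: impossibility below the threshold} Suppose that $n^{3/2}/N\to x\in(0,\infty]$ along a
subsequence, and that the law is estimable. Let $\hat m$ be a median of $\hat H$. Apply Lemma~\ref{lem:hist} with
$h=c_0\min(\Lambda^{-1/2},n^{-1/4})$. Then the two laws of $X$ are at total variation distance $o(1)$, both priors
lie in $\cB_n$ with probability tending to $1$, and $\cF(N\bp^\theta)=f_\theta+o_P(\sqrt N)$. Moreover
\[
	f_1-f_0\ge c\sqrt N\,\min\Bigl\{\frac{n^{3/2}}N,\ \Bigl(\frac{n^{3/2}}N\Bigr)^{1/2}\Bigr\}.
\]
If $x=\infty$, consistency and \eqref{eq:conc} give $\hat m-\cF(N\bp)=O_P(\sqrt N)$ uniformly on $\cB_n$. If
$x<\infty$, then $N/n\to\infty$, and Lemma~\ref{lem:clt} improves this to $o_P(\sqrt N)$. In both cases
$(\hat m-f_\theta)/(f_1-f_0)\to0$ in probability under the prior $\theta$. Comparing $\hat m$ with $(f_0+f_1)/2$ then
identifies $\theta$ with probability tending to $1$. This contradicts the total variation bound.\qed

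\section{Conclusion}

For a known law, the lattice terms in the expected error of a histogram are small corrections that can be computed.
For an unknown law on many bins they limit what the sample reveals about that error. They produce the threshold
$N\asymp n^{3/2}$ for the sampling law on $\cB_n$, and a logarithmic barrier for the realized error when $n=N$. A
logarithmic barrier persists for every accurate estimate that treats equal counts equally.

Independent dithering replaces the kinked risk function by one with a stable unbiased estimate. In $\ell_1$, and in
the range of~\eqref{eq:main}, a perturbation of size $\delta$ permits accuracy $N^{-1/2}e^{\Theta(\delta^{-2})}$
uniformly in the number of bins, and no better. We have not determined the constant in this exponent, nor whether the
order $1/\log N$ in Theorem~\ref{thm:natural} is attained.

\end{document}
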